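# On the Number of Treatments in Efficient Adaptive Designs with Binary Responses: A Phase Transition at Two Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-treatment versions of the Efficient Randomized Adaptive Design (**ERADE**) attain the Cramér–Rao bound for allocation proportions when the number $K$ of treatments is fixed. We ask how fast $K$ may grow with the number $n$ of patients. We consider binary responses, $K=o(n)$, and targets proportional to a positive weight $f(\theta_k)$, and we require efficiency for the share of every group of treatments.

The generalized **ERADE** family fails beyond $\sqrt n$ treatments, even for some infinitely differentiable weights. For weights of smoothness $s\in(1,2]$, the limit over all designs is $n^{1-1/s}\log n$. Efficient designs exist below this order, and above it there are weights for which no design has even the rate $n^{-1/2}$. For every $s>2$, a new block design with known horizon is efficient for all $K=o(n)$. The limit therefore jumps from $\sqrt n\log n$ to $n$ just past two derivatives. For $1<s<2$ we also find the exact worst-case order of the allocation error. The lower bounds hold although the target shares can still be estimated at rate $n^{-1/2}$.

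## Index of Notation

| Symbol | Meaning |
|---|---|
| $n,\ K,\ m=n/K$ | Numbers of patients, of treatments, and of patients per treatment |
| $N_{n,A},\ v_A$ | Number of patients and target share of a group $A\subseteq[K]$ |
| $f,\ \gamma=f'/f$ | Weight function and its logarithmic derivative |
| $\mathcal C^s,\ \Vert\cdot\Vert_{\mathcal C^s}$ | Hölder class on $[0,1]$ and its norm ($s$ continuous derivatives if $s$ is an integer) |
| $\Vert\cdot\Vert_2,\ \vert\cdot\vert$ | $L^2$ norm of a random variable, Euclidean norm of a vector |
| $\mathcal B_tg(\theta)$ | $\mathbb E\,g(S/t)$ for $S\sim\mathrm{Bin}(t,\theta)$ |
| $J$ | The interval $[1/4,3/4]$ |

## 1 Introduction

### 1.1 Motivation: efficient allocation among many treatments

A response-adaptive design tries to give each treatment a share of the patients that depends on the unknown response distributions. Hu, Rosenberger and Zhang (2006) observed that the realized shares are estimators of the target shares, so their asymptotic variance obeys a Cramér–Rao bound. The **ERADE** of Hu, Zhang and He (2009) attains this bound for two treatments.

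Yagouti (2025) extended it to an arbitrary number of treatments. For a twice differentiable target, every rule that reduces the probability of over-sampled treatments by a fixed factor is efficient. This family is developed further by Yagouti, Degenne and Kaufmann (2026). It includes the design of Alkhnefr, Hu and Zhai (2025), and the **D-Tracking** rule of Garivier and Kaufmann (2016) without forced exploration. Zhang (2026) proves efficiency for a wider family and needs only one derivative.

All these theorems fix $K$ before letting $n$ grow. They do not say how many patients per treatment are needed for the bound to be attainable. This is the question studied here.

### 1.2 Allocation and estimation

For *estimating* a smooth functional, the trade-off between dimension and smoothness is well studied. In Gaussian models of dimension $n^a$, the smoothness threshold for efficient estimation is $1/(1-a)$ (Koltchinskii and Zhilova, 2021). For additive functionals, polynomial approximation gains logarithmic factors (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). With a random sample size, bias can often be removed altogether by occasional long runs (McLeish, 2011; Rhee and Glynn, 2015).

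Allocation has a further constraint: the sample size is itself the estimator. A long run spent learning about a treatment counts as an allocation error. We show that this cost is negligible when the weight has more than two derivatives, and can be prohibitive otherwise.

The closest precedent is the theory of Bernoulli factories, where the smoothness of a function determines the tail of the time needed to simulate it (Nacu and Peres, 2005; Holtz, Nazarov and Peres, 2011). There one prescribes the mean of an output bit. Here we must prescribe the mean of the running time, and also minimize its variance.

### 1.3 Contributions and outline

We take binary responses, $K=o(n)$, and targets proportional to a positive weight $f(\theta_k)$. Efficiency is required uniformly over parameters and groups of treatments (Section 2).

- **The generalized ERADE cannot go beyond $\sqrt n$ treatments** (Section 3). For each value of its randomization parameter, there is a $\mathcal C^\infty$ weight for which every member of the family misallocates at least $\lfloor K/2\rfloor$ patients, with probability at least $1/2$ at some parameter.
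- **A block design goes further** (Section 4). For $f\in\mathcal C^s$ with $s>2$, we build stopping times whose mean is *exactly* proportional to $f(\theta)$ and whose variance is asymptotically minimal. They yield an efficient design for every $K=o(n)$.
- **With at most two derivatives, every design meets a barrier** (Section 5). The lower bounds match the block design in order, including the logarithm.

| Smoothness | Every weight has an efficient design if | Some weight has no design with rate $n^{-1/2}$ if |
|---|---|---|
| $1<s<2$ | $K\ll n^{1-1/s}\log n$ | $K\gg n^{1-1/s}\log n$ |
| $s=2$ | $K\ll\sqrt n\log n$ | $K\gg\sqrt n\log n$ |
| $s>2$ | $K\ll n$ | never, for $K=o(n)$ |

For $1<s<2$, the best error in the group counts that can be guaranteed for every weight in $\mathcal C^s$ has exact order
$$
\mathcal R_n=\sqrt n+nL_n^{-s/2},\qquad L_n=\max\{m\log m,\ n^{2/(2+s)}\}. \tag{1.1}
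$$

## 2 Definitions and Notations

### 2.1 Common Notations and Setup

Throughout, $K=K_n\ge2$ and $m=n/K\to\infty$. Positive constants $c,C$ may change from line to line and may depend on $f$ and $s$. They never depend on $n$, $K$, the parameters or the group.

**Assignments and responses.** Treatment $k$ has independent Bernoulli$(\theta_k)$ responses, and $\Theta=(\theta_1,\dots,\theta_K)$. We write $X_{i,k}=1$ if patient $i$ receives treatment $k$, and $\xi_{i,k}$ for the response. Let
$$
N_{n,k}=\sum_{i\le n}X_{i,k},\qquad Q_{n,k}=\sum_{i\le n}X_{i,k}(\xi_{i,k}-\theta_k).
$$

**Designs.** A design chooses each assignment from past observations and independent randomization. It may depend on $n$, $K$ and $f$.

**Targets.** Given $f:[0,1]\to(0,\infty)$ in $\mathcal C^s$ with $s>1$, the target is
$$
v_k=\rho_k(\Theta)=\frac{f(\theta_k)}F,\qquad F=\sum_{j=1}^Kf(\theta_j).
$$
For $A\subseteq[K]$, put $N_{n,A}=\sum_{k\in A}N_{n,k}$ and $v_A=\sum_{k\in A}v_k$.

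### 2.2 Examples of Weight Functions

**Example 2.1.** The urn, failure-minimizing and Neyman targets listed by Yagouti (2025) have weights $1/(1-x)$, $\sqrt x$ and $\sqrt{x(1-x)}$. Suppose the success probabilities lie in a known compact subinterval of $(0,1)$. Each weight can then be modified outside that interval to become positive and smooth on $[0,1]$.

### 2.3 What Does Efficiency Mean When $K$ Grows?

When $K\to\infty$, each individual share tends to zero. We therefore consider all groups, such as the better half of the treatments. The Cramér–Rao bound for the share of a group $A$ is
$$
\sigma_A^2=\sum_k\Big(\frac{\partial v_A}{\partial\theta_k}\Big)^2\frac{\theta_k(1-\theta_k)}{v_k}
=\sum_kv_k(\mathbf 1_{k\in A}-v_A)^2\gamma(\theta_k)^2\theta_k(1-\theta_k).
$$
The corresponding efficient linear term is
$$
Z_{n,A}=\sum_k(\mathbf 1_{k\in A}-v_A)\gamma(\theta_k)Q_{n,k}.
$$

**Definition 2.1.** *A sequence of designs is* **efficient** *if*
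$$
\sup_{\Theta\in[0,1]^K}\ \max_{A\subseteq[K]}\|N_{n,A}-nv_A-Z_{n,A}\|_2=o(\sqrt n).
$$
*It is* **root-$n$ accurate** *if $N_{n,A_n}-nv_{A_n}=O_p(\sqrt n)$ along every sequence of groups $A_n$ and parameters $\Theta_n\in J^K$.*

The second property is much weaker, and it is the one that our lower bounds rule out. The first gives the usual conclusions of **ERADE** theory.

**Lemma 2.1.** *An efficient sequence of designs is root-$n$ accurate. Along any sequence of parameters and groups with $\sigma_A^2\to\sigma^2$, the variable $(N_{n,A}-nv_A)/\sqrt n$ converges in distribution to $\mathcal N(0,\sigma^2)$, and its second moment tends to $\sigma^2$.*

*Proof.* The martingale $Z_{\cdot,A}$ has bounded increments. Hence $\|N_{n,A}-nv_A\|_2\le C\sqrt n$ for all $A$. By convexity, $\|a\cdot(N_n-nv)\|_2\le C\sqrt n$ for all $a\in[0,1]^K$.

The predictable variation of $Z_{n,A}$ is $\sum_kc_kN_{n,k}$, where $0\le c_k\le C$ and $\sum_kc_kv_k=\sigma_A^2$. It is therefore within $C\sqrt n$ of $n\sigma_A^2$ in $L^2$. This gives the second moment, and the martingale central limit theorem gives the limit law. ∎

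## 3 Generalized ERADE with Many Treatments

### 3.1 Allocation Rule

Fix $\alpha\in[0,1)$ and an integer $m_0$. Let $\hat\theta_k(j)$ be the sum of the first $j$ responses to treatment $k$ and an initial value $\theta_{0,k}\in[0,1]$, divided by $j+1$. We draw the responses of each treatment in advance, so this is defined for all $j$. Put
$$
\hat F_i=\sum_kf(\hat\theta_k(N_{i,k})),\qquad \hat\rho_{i,k}=f(\hat\theta_k(N_{i,k}))/\hat F_i .
$$
A generalized **ERADE** (Yagouti, 2025) first gives $m_0$ patients to each treatment. For $i\ge Km_0$, its assignment probabilities satisfy
$$
N_{i,k}>i\hat\rho_{i,k}\ \Longrightarrow\ p_{i+1,k}\le\alpha\hat\rho_{i,k}. \tag{3.1}
$$
When the left side holds, we call treatment $k$ over-sampled at time $i$.

### 3.2 Asymptotic Results

Set $\varepsilon=(1-\alpha)/4$ and $\beta=1-2\varepsilon$. The next lemma makes the last-exit argument of Hu, Zhang and He (2009) uniform in $K$.

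**Lemma 3.1.** *Assume $1\le f\le1+\varepsilon$ and $m>2m_0$. Define*
$$
D_k=\sup_{j\ge m/2}\big(f(\hat\theta_k(j))-1\big),\qquad
M=\max\Big\{m_0+\big(1-\tfrac\varepsilon2\big)m,\ \max_{\ell\le n}\Big(\frac\ell{\hat F_\ell}+\beta\frac{n-\ell}K\Big)\Big\}.
$$
*Under (3.1),*
$$
N_{n,k}\le M+1+W_k+mD_k,
$$
*where $W_k\ge0$ and $\mathbb EW_k\le C_\alpha$ for a constant depending only on $\alpha$.*

*Proof.* **Step 1: assignments to an over-sampled treatment.** Let $I_i$ indicate that $i>Km_0$, that $k$ is over-sampled at time $i-1$, and that patient $i$ receives $k$. Its conditional mean is at most $\alpha(1+\varepsilon)/K\le(1-3\varepsilon)/K$.

Define $w_0=0$, $w_i=(w_{i-1}+I_i-\beta/K)^+$ and $W_k=w_n$. Then
$$
\sum_{\ell<i\le n}I_i\le\beta(n-\ell)/K+W_k\quad\text{for all }\ell\le n.
$$
Choose $u>0$ such that $u'=u\beta-(1-3\varepsilon)(e^u-1)>0$. Since $e^{uw_i}\le e^{u(w_{i-1}+I_i-\beta/K)}+u/K$, we have
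$$
\mathbb Ee^{uw_i}\le e^{-u'/K}\,\mathbb Ee^{uw_{i-1}}+u/K.
$$
Thus $\mathbb Ee^{uW_k}\le1+u/(1-e^{-u'})$, which bounds $\mathbb EW_k$.

**Step 2: the last exit.** Let $\ell$ be the last time in $[Km_0,n]$ at which $k$ is not over-sampled, or $Km_0$ if there is none. Then
$$
N_{n,k}\le N_{\ell,k}+\beta(n-\ell)/K+1+W_k.
$$
If $N_{\ell,k}\ge m/2$, then $N_{\ell,k}\le\ell\hat\rho_{\ell,k}\le\ell/\hat F_\ell+mD_k$, and the claim follows.

Otherwise $N_{\ell,k}\le\min\{m/2,\ m_0+(1+\varepsilon)\ell/K\}$. Use the first bound when $\ell\ge n/2$ and the second when $\ell<n/2$. Both give $N_{\ell,k}+\beta(n-\ell)/K\le m_0+(1-\varepsilon/2)m$. ∎

**Theorem 3.1.** *For every $\alpha\in[0,1)$ there is a positive $f\in\mathcal C^\infty$ with the following property. Let $A=\{1,\dots,\lfloor K/2\rfloor\}$, with $\theta_k=1/3$ on $A$ and $\theta_k=2/3$ elsewhere. For all large $n$, every design satisfying (3.1) has*
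$$
\mathbb P\big(N_{n,A}\le nv_A-\lfloor K/2\rfloor\big)\ge\tfrac12 .
$$
*Such designs cannot be efficient unless $K=o(\sqrt n)$, and cannot be root-$n$ accurate unless $K=O(\sqrt n)$.*

*Proof.* **Step 1: the weight.** Put $H=4(C_\alpha+2)+1$ and let $\mathsf W$ be a standard Brownian motion. Choose $\delta>0$ small, and then $\Gamma$ large, so that
$$
\mathbb P\Big(\tfrac29\Gamma\min_{|u-1|\le\delta}\mathsf W_u^2/u^2>16H\Big)\ge0.9. \tag{3.2}
$$
Take a smooth $f$ with $1\le f\le1+\varepsilon$, equal to $1$ near $1/3$ and to $1+\Gamma(x-2/3)^2$ near $2/3$. Then $nv_k=m$ for all $k$, and $Z_{n,A}=0$.

**Step 2: most counts are close to $m$.** The strong law gives $\mathbb ED_k\to0$ for all $k$. Hoeffding's inequality gives $m\mathbb ED_k\to0$ for $k\in A$. Both limits are uniform in $k$. Since $\hat F_\ell\ge K$, we have $M\le m$ for large $n$, so Lemma 3.1 yields
$$
\sum_k\mathbb E|N_{n,k}-m|=2\sum_k\mathbb E(N_{n,k}-m)^+=o(n).
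$$
Let $\ell_0=n-\lceil HK/(2\varepsilon)\rceil$. Since $n-\ell_0=o(n)$, the expected number of treatments violating
$$
(1-\delta)m\le N_{\ell_0,k}\le N_{n,k}\le(1+\delta)m \tag{3.3}
$$
is $o(K)$.

**Step 3: the estimated normalizer is too large.** Call $k\notin A$ good if (3.3) holds and $f(\hat\theta_k(j))\ge1+16H/m$ whenever $|j-m|\le\delta m$. By Donsker's theorem, (3.2) and Step 2, the expected fraction of treatments outside $A$ that are not good is eventually at most $1/8$. So with probability at least $3/4$ there are at least $K/4$ good treatments.

On that event, every $\ell\in[\ell_0,n]$ satisfies $\hat F_\ell-K\ge4HK/m$. Using $\ell\ge n/2$ and $\hat F_\ell\le2K$, we get $\ell/\hat F_\ell\le\ell/K-H$. For $\ell\le\ell_0$ we always have $\ell/K+\beta(n-\ell)/K\le m-H$. Hence $M\le m-H$ on the event, for large $n$.

Finally, Markov's inequality gives $\sum_{k\in A}(1+W_k+mD_k)\le(H-1)|A|$ with probability at least $3/4$. On the intersection of the two events, Lemma 3.1 gives $N_{n,A}\le(m-1)|A|$. ∎

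**Remark 3.1.** The plug-in target is wrong by a bounded number of patients per treatment. This is invisible for fixed $K$. The errors have a common sign within the group, so they add up to order $K$.

## 4 A Block Design for Many Treatments

### 4.1 Definition and Setup

A **block** gives one treatment to successive patients until a randomized stopping time $T$. Its rule does not depend on the success probability $\theta$. Let $Q_T$ be the sum of its centered responses. The block has *size* $b$, *bias* $\Delta$ and *residual* $V$ if, for all $\theta\in[0,1]$,
$$
|\mathbb E_\theta T-bf(\theta)|\le\Delta,\qquad
\mathbb E_\theta\big(T-bf(\theta)-\gamma(\theta)Q_T\big)^2\le V. \tag{4.1}
$$

**Example 4.1 (Play-the-winner).** For the urn weight $1/(1-x)$ and $\theta<1$, stop at the $b$-th failure. Then $T-bf(\theta)=\gamma(\theta)Q_T$ identically. This is inverse binomial sampling (DeGroot, 1959), and it underlies the rule of Zelen (1969). We need a substitute for a general weight.

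**Lemma 4.1.** *Let $f\in\mathcal C^s$ be positive. For all sufficiently large real $b$, there are blocks of size $b$ with the following properties.*

*(a) If $s>2$: $\Delta=0$ and $V=o(b)$.*

*(b) If $1<s\le2$: $\Delta=Cb(b\log b)^{-s/2}$ and $V=o(b)$.*

*(c) If $1<s<2$ and $L\ge b$: $\Delta=CbL^{-s/2}$ and $V=CbL^{1-s/2}$.*

*Each block has length at least $\lceil\sqrt b\rceil$.*

*Proof.* In case (a) we may assume $s<3$. Write $\mathrm{rd}(x)$ for the random rounding of $x$ to an adjacent integer, with mean $x$.

**Step 1: the main run.** Observe $t'=\lceil\sqrt b\rceil$ responses, with average $\tilde\theta$. Then observe
$$
t=\lfloor(1-b^{-1/8})\,bf(\tilde\theta)\rfloor
$$
further responses, with average $\bar\xi$. Note that $cb\le t\le Cb$. Put $Y=bf(\bar\xi)+y$. The adjustment $y$, specified below, is computed from these $t$ responses and is bounded by a deterministic $o(\sqrt b)$. Continue until the total length is
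$$
T_0=\mathrm{rd}\big(\max\{Y,\,t'+t\}\big).
$$
Thus $\mathbb ET_0=\mathbb EY+h(\theta)$, where $h(\theta)=\mathbb E_\theta(t'+t-Y)^+$.

The event $t'+t>Y$ forces $|\tilde\theta-\bar\xi|\ge cb^{-1/8}$. By Hoeffding's inequality, its probability is at most $4e^{-cb^{1/4}}$. So $h$ is a polynomial of degree at most $Cb$, bounded by $Cbe^{-cb^{1/4}}$ on $[0,1]$. Markov's polynomial inequality gives, for large $b$,
$$
\|h\|_{\mathcal C^3}\le1/b. \tag{4.2}
$$

In case (b), take $y=b\phi$ with $\phi$ from Lemma A.2, and let $T=T_0$ and $T_1=0$. That lemma and (4.2) give the stated bias.

**Step 2: a rare extension, in cases (a) and (c).** Let $t_j=2^jt$ for $0\le j\le j_*$. Here $j_*=\infty$ in case (a). In case (c), $j_*$ is the least index with $t_{j_*}\ge L$. With the notation $g^{[r]}$ of Lemma A.1 and a large constant $C_0$, set
$$
\epsilon_j=C_0\,b\,t_j^{-s/2},\qquad y=b(f^{[t]}-f)(\bar\xi)-2\sum_j\epsilon_j.
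$$
Then $|y|\le C+Cb^{1-s/2}=o(\sqrt b)$, as required. This choice determines $h$. Put $g=bf-h$, so that $\|g\|_{\mathcal C^s}\le2b\|f\|_{\mathcal C^s}$ for large $b$.

Define statistics $\phi_j$ of $t_j$ fresh responses as follows. Let $\phi_0$ be $-h^{[t]}$ evaluated at their average. For $j\ge1$, use the statistic of Lemma A.1 for $g$ and $r=t_{j-1}$. By that lemma and (4.2), we can fix $C_0$, depending only on $f$ and $s$, so that $|\phi_j|\le\epsilon_j$ for all $j$ and all large $b$. The means telescope:
$$
\sum_j\mathbb E[\phi_j\mid t]=g_*(\theta)-b\,\mathcal B_tf^{[t]}(\theta).
$$
Here $g_*=g$ in case (a), and $g_*=\mathcal B_{t_{j_*}}g^{[t_{j_*}]}=g+O(bL^{-s/2})$ in case (c).

After the main run, choose level $j$ with probability $\epsilon_j/t_j$. These probabilities sum to $O(b^{-s/2})$. With the remaining probability, stop. If level $j$ is chosen, observe $t_j$ fresh responses, compute $\phi_j$, and then treat
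$$
\mathrm{rd}\big(t_j(1+\phi_j/\epsilon_j)\big)\in[0,2t_j]
$$
more patients. Let $T_1$ be the length of this extension and $T=T_0+T_1$. Then
$$
\mathbb E[T_1\mid t]=2\sum_j\epsilon_j+\sum_j\mathbb E[\phi_j\mid t],\qquad
\mathbb E[T_1^2\mid t]\le9\sum_j\epsilon_jt_j=9C_0b\sum_jt_j^{1-s/2}. \tag{4.3}
$$
Since $\mathbb E[Y\mid t]=b\mathcal B_tf^{[t]}(\theta)-2\sum_j\epsilon_j$, we obtain $\mathbb ET=h(\theta)+\mathbb Eg_*(\theta)$. This proves both bias claims. The last sum in (4.3) gives $\mathbb ET_1^2=O(b^{2-s/2})=o(b)$ in case (a), and $\mathbb ET_1^2=O(bL^{1-s/2})$ in case (c).

**Step 3: the residual.** Evaluate $f,f',\gamma$ at $\theta$ when no argument is shown. In all three cases,
$$
\begin{aligned}
T-bf-\gamma Q_T={}&T_1+\big[T_0-bf(\bar\xi)\big]+b\big[f(\bar\xi)-f-f'\cdot(\bar\xi-\theta)\big]\\
&+\gamma\cdot(bf-t)(\bar\xi-\theta)-\gamma\cdot\big[Q_T-t(\bar\xi-\theta)\big].
\end{aligned}
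$$
We bound the four terms after $T_1$ in $L^2$, uniformly in $\theta$.

- The first is $o(\sqrt b)$, by Step 1.
- The second is $O(b^{1-\min(s,2)/2})$, by Taylor's formula.
- The third is $O(b^{3/8})$, since $\|bf-t\|_2=O(b^{7/8})$ and $\operatorname{Var}(\bar\xi\mid t)\le C/b$.
- The last bracket is a martingale sum over $T-t$ responses. Its second moment is at most $\mathbb E(T-t)\le Cb^{7/8}+\Delta=o(b)$.

All four are $o(\sqrt b)$, which completes the proof. ∎

**Remark 4.1.** In case (a), Wald's identity gives $\operatorname{Var}T=b\,\theta(1-\theta)f'(\theta)^2/f(\theta)+o(b)$. This is the sequential Cramér–Rao bound for a stopping time with mean $bf(\theta)$. The series in (4.3), taken over all levels, converges exactly when $s>2$.

### 4.2 Allocation Rule

Rescaling $f$ does not change the target, so assume $\max f=1$ and write $\underline f=\min f$. The remaining difficulty is to make the counts sum to $n$ without reintroducing bias.

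---
**Algorithm 1** Block design, with parameter $\eta\in(0,1/4)$

1. Run a block of size $b_1=\eta m$ on each treatment, and call the lengths $T_{1,k}$. Let $\tilde\theta_k$ be the average of the first $\lceil\sqrt{b_1}\rceil$ responses to treatment $k$.
2. Let $\hat F$ be the projection of $\sum_kT_{1,k}/b_1$ onto $[K\underline f,K]$. Put $u=\eta^{-3}\sqrt n$. Run a fresh block of size $b_2=(n-u)/\hat F-b_1$ on each treatment, and call the lengths $T_{2,k}$.
3. Assign all later patients independently, with probabilities $\tilde\rho=\rho(\tilde\theta_1,\dots,\tilde\theta_K)$.

The trial ends at patient $n$, whatever stage has been reached.

---

### 4.3 Asymptotic Results

For fixed $\eta$ and large $n$, both block sizes lie in $[\eta m,m/\underline f]$. Let $\Delta$ and $V$ now denote the suprema of the bounds of Lemma 4.1 over this range.

**Lemma 4.2.** *Suppose $KV\le n^2$, and put $w=K\Delta+\sqrt{KV}$. For fixed $\eta$, Algorithm 1 satisfies*
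$$
\sup_{\Theta,A}\|N_{n,A}-nv_A-Z_{n,A}\|_2\le C\big(\eta\sqrt n+w/\eta\big)+o(\sqrt n),
$$
*where $C$ does not depend on $\eta$.*

*Proof.* Let the algorithm run forever. The actual trial consists of its first $n$ patients.

**Step 1: sums of blocks.** For $j=1,2$, put $e_{j,k}=T_{j,k}-b_jf(\theta_k)$. For $a\in[-1,1]^K$, let $S_j(a)=\sum_ka_k\gamma(\theta_k)Q_{T_{j,k}}$. Given $b_j$, the blocks of stage $j$ are independent, and $\mathbb EQ_T=0$. So (4.1) gives
$$
\|a\cdot e_j-S_j(a)\|_2\le w. \tag{4.4}
$$
Each block has $\mathbb EQ_T^2\le\mathbb ET\le Cm$. Burkholder's inequality and (4.1) give $\mathbb EQ_T^4\le C\mathbb ET^2\le C(m^2+V)$. Hence
$$
\mathbb ES_j(a)^4\le Cn^2. \tag{4.5}
$$

**Step 2: the number of patients left over.** Let $R=n-\sum_k(T_{1,k}+T_{2,k})$, which may be negative. We have
$$
R-u=(n-u)\frac{\hat F-F}{\hat F}-\mathbf 1\cdot(e_1+e_2),\qquad |\hat F-F|\le\frac{|\mathbf 1\cdot e_1|}{b_1}.
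$$
Therefore $|R-u|\le C\eta^{-1}(|\mathbf 1\cdot e_1|+|\mathbf 1\cdot e_2|)$. Put $U=(|R-u|-u)^+$. Using (4.4), (4.5) and $(z-u)^+\le z^2/u$, we obtain
$$
\|U\|_2\le C\eta^{-2}n/u+Cw/\eta=C(\eta\sqrt n+w/\eta). \tag{4.6}
$$
Also $|R|\le2u+U$, and $|R|=U$ when $R<0$.

**Step 3: the group count.** Take $a_k=\mathbf 1_{k\in A}-v_A$. Then $\sum_ka_kf(\theta_k)=0$ and $N_{n,A}-nv_A=a\cdot N_n$.

If $R<0$, then $a\cdot N_n$ differs from $a\cdot(e_1+e_2)$ by at most $U$. If $R\ge0$, then given the first two stages, their difference has mean $R\,a\cdot\tilde\rho$ and variance at most $R$. Since $f$ is Lipschitz,
$$
\|a\cdot\tilde\rho\|_2=\|a\cdot(\tilde\rho-v)\|_2\le\frac CK\sum_k\|\tilde\theta_k-\theta_k\|_2\le Cb_1^{-1/4}.
$$
Consequently,
$$
\|a\cdot N_n-a\cdot(e_1+e_2)\|_2\le2\|U\|_2+Cub_1^{-1/4}+\sqrt{\mathbb E|R|}.
$$
Finally, $S_1(a)+S_2(a)$ is the martingale $Z_{\cdot,A}$ at the stopping time $n-R$. So its $L^2$ distance from $Z_{n,A}$ is at most $C\sqrt{\mathbb E|R|}$.

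We have $\sqrt{\mathbb E|R|}\le\sqrt{2u}+1+\|U\|_2$, and both $\sqrt u$ and $ub_1^{-1/4}$ are $o(\sqrt n)$. Combining these bounds with (4.4) and (4.6) proves the lemma. ∎

**Theorem 4.1.** *Let $f\in\mathcal C^s$ be positive and $K=o(n)$. Algorithm 1, with suitable blocks and $\eta=\eta_n$, has the following properties.*

*(i) If $s>2$, it is efficient.*

*(ii) If $1<s\le2$ and $K=o(n^{1-1/s}\log n)$, it is efficient.*

*(iii) If $1<s<2$, then $\sup_{\Theta,A}\|N_{n,A}-nv_A\|_2=O(\mathcal R_n)$, with $\mathcal R_n$ as in (1.1).*

*Proof.* For (i), use the blocks (a), so that $w=o(\sqrt n)$. For (ii), use the blocks (b), so that for fixed $\eta$,
$$
w=O\big(n(m\log m)^{-s/2}\big)+o(\sqrt n). \tag{4.7}
$$
The assumption on $K$ gives $m\log m/n^{1/s}\to\infty$, so again $w=o(\sqrt n)$. In both cases, the error in Lemma 4.2 divided by $\sqrt n$ has upper limit at most $C\eta$ for each fixed $\eta$. Letting $\eta_n\to0$ slowly enough gives efficiency.

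For (iii), fix $\eta$ and recall that $\|Z_{n,A}\|_2\le C\sqrt n$. If $L_n=m\log m$, use (4.7). Otherwise use the blocks (c) with $L=L_n=n^{2/(2+s)}$, which exceeds every block size for large $n$. Since $n=L^{1+s/2}$, we get $KV\le CL^2\le n^2$ and $w\le CL=CnL^{-s/2}$. ∎

## 5 Lower Bounds for All Designs

### 5.1 Definition and Setup

Give $\Theta$ the uniform prior on $J^K$. Under any design the likelihood factorizes over treatments. So, given the data, the coordinates are independent and $\theta_k$ has a law $\Pi_k$ with density proportional to
$$
p(x)=x^q(1-x)^{t-q},\qquad x\in J,
$$
where $t=N_{n,k}$ and $q$ is the number of successes. We call any such law a *posterior of order $t$*, and write $\Pi(g)$ for the mean of $g$ under it. Define
$$
\chi(x)=\big((x-\tfrac14)(\tfrac34-x)\big)^3,\qquad
\kappa_t(\nu)=\nu^{-3}+e^{-\nu^2/(32(t+1))},\qquad
\Phi(t)=1+t\,\mathbf 1_{t>6m}.
$$

The idea is as follows. To follow an oscillation of $f$ at a frequency $\omega$ well above $\sqrt{m\log m}$, a design must sometimes give a treatment far more patients than its target. If the amplitude is $\omega^{-s}$, this costs a squared error of order $n\omega^{2-s}$. Ignoring the oscillation costs an error of order $n\omega^{-s}$.

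**Lemma 5.1.** *Every posterior $\Pi$ of order $t$ has variance at most $2/(t+1)$. Moreover,*
$$
|\Pi(\chi e^{\mathrm i\nu x})|\le C\kappa_t(\nu)\qquad\text{for all }\nu\ge1,
$$
*with an absolute constant $C$.*

*Proof.* Let $x_0$ maximize $p$ on $J$. Since $-(\log p)''\ge t$, we have $t(x-x_0)^2p(x)\le-(x-x_0)p'(x)$. Integration by parts bounds the integral of the right side by $\int_Jp$. So the variance is at most $\min(1,1/t)$.

For the second claim, let $d(x)$ be the distance from $x$ to the endpoints of $J$. The function $\chi(z)p(z)e^{\mathrm i\nu z}$ is entire, so we may integrate it along
$$
z=x+\mathrm iy(x),\qquad y(x)=\min\Big\{d(x),\frac\nu{16(t+1)}\Big\}.
$$
On this path, $|\chi(z)|\le Cd(x)^3$ and $|dz|\le\sqrt2\,dx$. Since $x$ and $1-x$ are at least $1/4$,
$$
|p(z)|\le p(x)e^{8ty^2}\le p(x)e^{\nu y/2}.
$$
The integrand is therefore bounded by $Cp(x)d(x)^3e^{-\nu y(x)/2}\le C\kappa_t(\nu)p(x)$. ∎

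We use this through one consequence. If $\omega^2\ge2000\,m\log m$ and $\omega_j=3^j\omega$, then for large $m$ and every $t$,
$$
\sum_{j\ge0}\omega_j^2\,\kappa_t(\omega_j/2)\le C+C(t+1)e^{-\omega^2/(256(t+1))}\le C\Phi(t). \tag{5.1}
$$
The first inequality holds because $\sum_jz_je^{-z_j}$ is uniformly bounded over positive geometric sequences of ratio $9$. For the second, the exponential is at most $1/m$ when $t\le6m$.

**Lemma 5.2.** *Let $1\le f\le3$ be Lipschitz. Suppose that a function $\psi$ on $J$ and numbers $B,\Lambda>0$ satisfy $|\psi|\le B$ and*
$$
|\Pi(\psi)|+|\Pi(\psi f)-\Lambda\,\Pi(\chi)|\le C_1\Phi(t) \tag{5.2}
$$
*for every posterior $\Pi$ of every order $t$. There are an absolute $c_0>0$ and an $\varepsilon_0>0$, depending only on $C_1$ and the Lipschitz constant, such that the following holds. If*
$$
\tau:=\varepsilon_0\min\{\sqrt{n\Lambda},\ n\Lambda/B\}\ge\sqrt n,
$$
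*then every design has $\mathbb P_\Theta(|N_{n,A}-nv_A|>\tau)\ge c_0$ for some $\Theta\in J^K$ and some $A$.*

*Proof.* Write $N=N_n$. Let $p_*$ be the supremum of these probabilities over $\Theta\in J^K$ and $A$. The coordinates of $N-nv$ sum to zero, so
$$
\mathbb P_\Theta\big(|a\cdot(N-nv)|>2\tau\big)\le p_*\qquad\text{for all }\Theta\in J^K,\ a\in\{-1,1\}^K. \tag{5.3}
$$
Averaging over uniform signs and using Lemma B.1(iii) gives $\mathbb P_\Theta(|N-nv|>4\tau)\le16p_*/3$.

**Step 1: a good set of data.** Draw $\Theta$ from the prior. Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ denote conditioning on the data, and let $2c_1$ be the average of $\chi$ on $J$. Let $\mathcal G$ be the event that
$$
\bar{\mathbb P}(|N-nv|\le4\tau)\ge\tfrac12\qquad\text{and}\qquad\sum_k\Pi_k(\chi)\ge c_1K.
$$
The first condition fails with probability at most $11p_*$. The second holds with probability at least $c_1$, because $0\le\chi\le1$ on $J$. So $\mathbb P(\mathcal G)\ge c_1-11p_*$. Fix data in $\mathcal G$.

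**Step 2: posterior second moments.** Some $\Theta$ satisfies $|N-nv|\le4\tau$, and $m/3\le nv_k\le3m$ for every $\Theta$. Hence
$$
\sum_kN_k^2\,\mathbf 1_{N_k>6m}\le C\tau^2,\qquad\#\{k:N_k<m/6\}\le C\tau^2/m^2. \tag{5.4}
$$
By Lemma 5.1 and $\tau^2\ge n$,
$$
m^2\sum_k\operatorname{Var}_{\Pi_k}(f)\le C(n+\tau^2)\le C\tau^2.
$$
Put $\lambda=n/F$, $\bar\lambda=n/\bar{\mathbb E}F$ and $z_k=N_k-\bar\lambda f(\theta_k)$. Both $\lambda$ and $\bar\lambda$ lie in $[m/3,m]$, and $|\lambda-\bar\lambda|\le(m/K)|F-\bar{\mathbb E}F|$. Posterior independence gives
$$
\bar{\mathbb E}|z-\bar{\mathbb E}z|^2\le C\tau^2,\qquad K^2\,\bar{\mathbb E}(\lambda-\bar\lambda)^2\le C\tau^2. \tag{5.5}
$$
Since $N_k-nv_k=z_k+(\bar\lambda-\lambda)f(\theta_k)$, it follows that $|N-nv-\bar{\mathbb E}z|\le C\tau$ with posterior probability greater than $1/2$. This event meets $\{|N-nv|\le4\tau\}$. Therefore $|\bar{\mathbb E}z|\le C\tau$, and
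$$
\bar{\mathbb E}|z|^2\le C\tau^2. \tag{5.6}
$$

**Step 3: a group that is misallocated.** Given $\Theta$, draw independent signs $a_k$ with means $\psi(\theta_k)/B$, independently of the trial. Under $\bar{\mathbb P}$, the pairs $(\theta_k,a_k)$ are independent. By (5.6), $a\cdot z$ has posterior variance at most $C\tau^2$. Together with (5.5), this shows that
$$
|a\cdot(N-nv)-\bar{\mathbb E}(a\cdot z)|\le C\tau
$$
with posterior probability at least $1/2$. On the other hand, (5.2) and (5.4) give
$$
\begin{aligned}
B\,\bar{\mathbb E}(a\cdot z)&=\sum_k\big(N_k\Pi_k(\psi)-\bar\lambda\,\Pi_k(\psi f)\big)\\
&\le-\bar\lambda\Lambda\sum_k\Pi_k(\chi)+C_1\sum_k(N_k+m)\Phi(N_k)
\le-\frac{c_1}3n\Lambda+C\tau^2.
\end{aligned}
$$
So, with posterior probability at least $1/2$,
$$
a\cdot(N-nv)\le-\frac{n\Lambda}B\Big(\frac{c_1}3-C\varepsilon_0^2-C\varepsilon_0\Big)<-2\tau,
$$
provided $\varepsilon_0$ is small enough. Averaging (5.3) over $(\Theta,a)$ now yields $p_*\ge(c_1-11p_*)/2$. Thus $p_*\ge c_1/13$, and we take $c_0=c_1/14$. ∎

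### 5.2 Asymptotic Results

Below two derivatives, a single frequency gives the sharp bound.

**Theorem 5.1.** *Let $1<s<2$, $K=o(n)$, and*
$$
f(x)=2+\sum_{l\ge1}3^{-ls}\cos(3^lx).
$$
*Then $f\in\mathcal C^s$, and there is $c>0$ such that, for all large $n$, every design satisfies*
$$
\sup_{\Theta\in J^K}\max_A\ \mathbb P_\Theta\big(|N_{n,A}-nv_A|\ge c\,\mathcal R_n\big)\ge c.
$$
*In particular, no design is root-$n$ accurate if $K/(n^{1-1/s}\log n)\to\infty$.*

*Proof.* We have $1\le f\le3$, and
$$
|f'(x)-f'(y)|\le\sum_l3^{-l(s-1)}\min\{2,3^l|x-y|\}\le C|x-y|^{s-1}.
$$
Let $\omega\ge3$ be a power of $3$. Then $f(x)\cos(\omega x)-\omega^{-s}/2$ is a cosine series whose frequencies are at least $\omega/2$ and whose coefficients have absolute sum at most $3$. By Lemma 5.1,
$$
|\Pi(\chi\cos\omega x)|+\big|\Pi(\chi f\cos\omega x)-\tfrac12\omega^{-s}\Pi(\chi)\big|\le C\kappa_t(\omega/2). \tag{5.7}
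$$
Choose the least such $\omega$ with $\omega^2\ge2000L_n$. By (5.1) and (5.7), condition (5.2) holds with
$$
\psi=\omega^2\chi\cos\omega x,\qquad B=\omega^2,\qquad\Lambda=\tfrac12\omega^{2-s}.
$$
Since $\omega^{2+s}\ge n$, we have $\min\{\sqrt{n\Lambda},n\Lambda/B\}\ge cnL_n^{-s/2}$. Lemma 5.2 proves the claim whenever $nL_n^{-s/2}$ exceeds a large constant times $\sqrt n$.

Otherwise $\mathcal R_n\le C\sqrt n$, and two parameters suffice. Taking $t=0$ and $\omega\to\infty$ in (5.7) shows that $f$ is not constant on $J$. Choose an interior point $x_0$ with $f'(x_0)\ne0$. Compare $\Theta=(x_0,\dots,x_0)$ with the vector obtained by adding $1/(4\sqrt n)$ on a group $A$ of size $\lfloor K/2\rfloor$.

The two values of $nv_A$ differ by at least $c\sqrt n$. The Kullback–Leibler divergence between the two trials is at most $1/3$, so their total variation distance is below $1/2$. Under one of the two parameters, the error is therefore at least $c\sqrt n/2$ with probability at least $1/4$.

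For the last statement, the assumption gives $m\log m=o(n^{1/s})$. Also $n^{2/(2+s)}=o(n^{1/s})$, because $s<2$. Hence $\mathcal R_n/\sqrt n\to\infty$. ∎

At $s=2$, one frequency gives only a bounded $\Lambda$. We combine many frequencies while keeping $f''$ continuous, using the imaginary Riesz product of Salem and Zygmund (1947).

**Theorem 5.2.** *Suppose $K=o(n)$ and $K/(\sqrt n\log n)\to\infty$. There is a twice continuously differentiable $f:\mathbb R\to[1,3]$, depending on the sequence $(K_n)$, for which no design is root-$n$ accurate.*

*Proof.* **Step 1: the weight.** Define
$$
G_r(x)=\operatorname{Im}\prod_{j=0}^{r-1}\Big(1+\frac{\mathrm i}{\sqrt r}\cos3^jx\Big).
$$
This cosine polynomial has degree below $3^r/2$, and $|G_r|\le(1+1/r)^{r/2}<2$. Balanced ternary expansions are unique. Hence its constant term is zero, and the coefficient of $\cos3^jx$ is $r^{-1/2}$ for each $j<r$.

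Let $H_r$ be the cosine polynomial with mean zero and $H_r''=-G_r$. Its coefficients have absolute sum at most $2\sum_{q\ne0}q^{-2}<7$.

Put $r_l=16^l$. Since $m\to\infty$ and $m\log m=o(\sqrt n)$, we can choose $n_1<n_2<\cdots$ as follows. Write $m_l$ for the value of $m$ at $n_l$, and $\nu_l\ge3$ for the least power of $3$ with $\nu_l^2\ge2000\,m_l\log m_l$. We require
$$
9^{r_l}\le\nu_l^2,\qquad9^{r_l}\nu_l^2\le\sqrt{n_l},\qquad\nu_{l+1}\ge3^{r_l}\nu_l. \tag{5.8}
$$
Set
$$
f(x)=2+\sum_{l\ge1}2^{-l}\nu_l^{-2}H_{r_l}(\nu_lx).
$$
Then $1\le f\le3$. The series and its first two derivatives converge uniformly, so $f$ is twice continuously differentiable.

**Step 2: the test function.** Fix $l$, and write $n=n_l$, $r=r_l$, $\omega=\nu_l$ and $\omega_j=3^j\omega$. Put
$$
\psi_0(x)=\sum_{j<r}\omega_j^2\cos\omega_jx,\qquad\psi=\chi\psi_0.
$$
By (5.8), $|\psi|\le B:=\sqrt n$. Split $f=f_-+f_+$, where $f_+$ contains the terms of index at least $l$.

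The frequencies of $f_-$ are at most $\omega/2$, and its coefficients have absolute sum at most $3$. So the frequencies of $f_-\cos\omega_jx$ are at least $\omega_j/2$. Lemma 5.1 and (5.1) give
$$
|\Pi(\psi)|+|\Pi(\psi f_-)|\le C\Phi(t).
$$
All frequencies of $\psi_0f_+$ are multiples of $\omega$. Its coefficients have absolute sum at most $(9^r\omega^2/8)(7\omega^{-2})\le\omega^2$. Only the term of index $l$ contributes to its constant coefficient, which is
$$
\Lambda=\sum_{j<r}\frac12\,\omega_j^2\cdot\frac{2^{-l}}{\omega_j^2\sqrt r}=2^{-l-1}\sqrt r=2^{l-1}.
$$
Therefore $|\Pi(\psi f_+)-\Lambda\Pi(\chi)|\le C\omega^2\kappa_t(\omega)\le C\Phi(t)$.

So (5.2) holds with a constant independent of $l$. For large $l$, Lemma 5.2 shows that every design at $n=n_l$ has, for some parameter and group, an error above $\varepsilon_02^{(l-1)/2}\sqrt{n_l}$ with probability at least $c_0$. This rules out root-$n$ accuracy. ∎

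**Remark 5.1.** For each $K$, this model satisfies Conditions A and B of Yagouti (2025): the responses have finite variance, and the target is positive and twice differentiable. Under those conditions alone, no change of design can extend efficiency to $K\gg\sqrt n\log n$.

**Remark 5.2 (Estimation remains possible).** For every positive $f\in\mathcal C^s$ with $s>1$ and every $K=o(n)$, the share $v_A$ can be *estimated* at rate $n^{-1/2}$ from $n$ patients. To see this, assume $s<2$ and apply the method of Rhee and Glynn (2015).

Let $\phi_0$ be $f$ evaluated at one response. For $j\ge1$, let $\phi_j$ be the statistic of Lemma A.1 for $f$ and $r=2^{j-1}$. Draw $j$ with probability $\pi_j\propto2^{-j(1+s)/2}$ and output $\phi_j/\pi_j$. This is unbiased for $f(\theta)$. Its second moment and its expected sample size $\mu$ are both at most $C\sum_j2^{-j(s-1)/2}<\infty$.

Average $\lfloor m/(2\mu)\rfloor$ copies per treatment. By the law of large numbers, this uses at most $n$ patients with probability tending to one. It estimates each $K^{-1}\sum_{k\in A}f(\theta_k)$, and hence each $v_A$, with error $O_p(n^{-1/2})$, uniformly in $\Theta$ and $A$. So Theorems 5.1 and 5.2 cannot be obtained by treating the allocation as an arbitrary estimator.

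## 6 Conclusion

For binary responses and targets proportional to a weight function, the number of treatments that can be allocated efficiently depends discontinuously on smoothness. In the worst case over weights, its order is $n^{1-1/s}\log n$ for $1<s\le2$. For $s>2$, every $K=o(n)$ is possible. The generalized **ERADE** does not gain this range from extra smoothness, since it can fail beyond $\sqrt n$ treatments for a $\mathcal C^\infty$ weight.

We have not settled efficiency when $K$ has exactly the critical order, nor shown that the generalized **ERADE** is efficient throughout $K=o(\sqrt n)$. The block design uses the horizon and assigns consecutive patients to one treatment. It establishes what is attainable, and a version with unpredictable assignments would be needed for clinical use.

## A Approximation Lemmas for the Block Design

The first lemma combines the doubling argument of Nacu and Peres (2005) with Lorentz's correction of the Bernstein operator, as used by Holtz, Nazarov and Peres (2011).

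**Lemma A.1.** *Let $s\in(1,2)\cup(2,3)$ and $g\in\mathcal C^s$. Put*
$$
g^{[r]}=g\quad(s<2),\qquad g^{[r]}(x)=g(x)-\frac{x(1-x)}{2r}g''(x)\quad(s>2).
$$
*Then $\|\mathcal B_rg^{[r]}-g\|_\infty\le C\|g\|_{\mathcal C^s}r^{-s/2}$. There is also a statistic of $2r$ responses with mean $\mathcal B_{2r}g^{[2r]}-\mathcal B_rg^{[r]}$ and absolute value at most $C\|g\|_{\mathcal C^s}r^{-s/2}$.*

*Proof.* Normalize $\|g\|_{\mathcal C^s}=1$. Let $\zeta(x)=x(1-x)g''(x)$ if $s>2$, and $\zeta=0$ otherwise. Suppose $X\in[0,1]$ has mean $x$, variance $a\,x(1-x)$, and $\mathbb E|X-x|^3\le Cr^{-3/2}$. Taylor's formula, together with the $(s-2)$-Hölder continuity of $\zeta$ when $s>2$, gives
$$
\mathbb Eg^{[r]}(X)=g(x)+\tfrac12(a-1/r)\zeta(x)+O(r^{-s/2}). \tag{A.1}
$$
A binomial average has $a=1/r$, which proves the first claim.

Let $\bar\xi_r$ be the average of the first $r$ responses. Given $\bar\xi_{2r}=x$, it is a hypergeometric average whose law does not depend on $\theta$. It has $a=1/(2r-1)$, and Lemma B.1(i) supplies the third moment bound. The right side of (A.1) is then $g^{[2r]}(x)+O(r^{-s/2})$. So the statistic
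$$
g^{[2r]}(\bar\xi_{2r})-\mathbb E\big[g^{[r]}(\bar\xi_r)\mid\bar\xi_{2r}\big]
$$
has the required mean and bound. ∎

The second lemma adapts the trigonometric approximation method of Lepski, Nemirovski and Spokoiny (1999).

**Lemma A.2.** *Let $1<s\le2$ and $f\in\mathcal C^s$. For large $t$, there is a randomized statistic $\phi$ of $t$ responses such that*
$$
|\phi|\le Ct^{-(s+1)/4},\qquad
\sup_\theta|\mathcal B_tf(\theta)+\mathbb E_\theta\phi-f(\theta)|\le C(t\log t)^{-s/2}.
$$

*Proof.* **Step 1: approximation.** Put $g=f-\mathcal B_tf$. Taylor's formula gives $\|g\|_\infty\le Ct^{-s/2}$. We have
$$
(\mathcal B_tf)'(x)=\int_0^1\mathbb Ef'\Big(\frac{S_x+u}t\Big)du,\qquad S_x\sim\mathrm{Bin}(t-1,x).
$$
Couple these variables so that $\mathbb E|S_x-S_y|\le t|x-y|$. Jensen's inequality shows that $g'$ is bounded and $(s-1)$-Hölder, uniformly in $t$.

Extend $g$ by $g(-x)=3g(x)-2g(2x)$ for $0\le x\le1/2$, and symmetrically at $1$. Multiply by a fixed smooth cutoff equal to $1$ on $[0,1]$ and supported in $(-1/2,3/2)$, and extend with period $2\pi$. All the bounds are preserved up to constants.

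Let $a=(s-1)/4$ and $\Omega=\lfloor(a\,t\log t/32)^{1/2}\rfloor$. Jackson's theorem gives a trigonometric polynomial $P$ of degree at most $\Omega$ with $\|P-g\|_\infty\le C\Omega^{-s}$. In particular, $\|P\|_\infty\le Ct^{-s/2}$.

**Step 2: estimation of $P$.** On trigonometric polynomials of degree at most $\Omega$, let $\partial$ be differentiation and $\mathcal U=I+(8/t)\partial$. Compare $\mathcal U$ with translation by $8/t$. Taylor's formula and Bernstein's inequality bound its operator norm, for the supremum norm, by
$$
1+32\Omega^2/t^2\le\min\{2,\,t^{a/t}\}.
$$
Draw $M\sim\mathrm{Poisson}(t/8)$, and let $S$ count the successes among the first $M$ responses of an infinite sequence. Then $S\sim\mathrm{Poisson}(t\theta/8)$, so
$$
\mathbb E(\mathcal U^SP)(0)=(e^{\theta\partial}P)(0)=P(\theta).
$$
Set $\phi=(\mathcal U^SP)(0)\,\mathbf 1_{M\le t}$. This uses at most $t$ responses, and $|\phi|\le t^a\|P\|_\infty\le Ct^{-(s+1)/4}$. The truncation changes the mean by at most
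$$
\|P\|_\infty\,\mathbb E[2^M\mathbf 1_{M>t}]\le\|P\|_\infty\,2^{-t}e^{3t/8},
$$
which is exponentially small. ∎

## B General Probability and Approximation Results

**Lemma B.1** (cf. Hoeffding, 1963; Hall and Heyde, 1980).

*(i) (Hoeffding.) The average $X$ of $r$ variables in $[0,1]$, drawn independently or without replacement from a finite population, satisfies $\mathbb P(|X-\mathbb EX|\ge z)\le2e^{-2rz^2}$.*

*(ii) (Burkholder.) A martingale $Q$ starting at zero with increments bounded by $1$ satisfies $\mathbb EQ_T^4\le C\,\mathbb ET^2$ for every stopping time $T$, with an absolute constant $C$.*

*(iii) (Paley–Zygmund.) For independent uniform signs $a_k$ and any $z\in\mathbb R^K$, $\mathbb P(|a\cdot z|\ge|z|/2)\ge3/16$.*

**Lemma B.2** (cf. DeVore and Lorentz, 1993).

*(i) (Markov.) An algebraic polynomial of degree $d$ satisfies $\|P'\|_\infty\le2d^2\|P\|_\infty$ on $[0,1]$.*

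*(ii) (Bernstein.) A trigonometric polynomial of degree $d$ satisfies $\|P'\|_\infty\le d\|P\|_\infty$.*

*(iii) (Jackson.) Let $1<s\le2$, and let $g$ be $2\pi$-periodic with $|g'(x)-g'(y)|\le H|x-y|^{s-1}$. For every $d\ge1$, some trigonometric polynomial $P$ of degree at most $d$ satisfies $\|P-g\|_\infty\le CHd^{-s}$.*
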